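# THE SHARP LINE SEARCH FOR RELAXATION INERTIAL PROJECTION ALGORITHMS FOR MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relaxation inertial projection algorithm of Zhang, Yang and Zhang solves a monotone Lipschitz variational inequality over a level set of a convex function with Lipschitz gradient by projecting onto half-spaces. Its line search has a curvature term with coefficient $2M'$, where $M'$ is a known bound on the Lagrange multipliers. We ask what this coefficient has to be. We prove weak convergence with the coefficient $M'^2/(M'+\eta)$, where $\eta$ is the multiplier of the half-space projection. For problems with a multiplier at most $M'$, this is sharp at every $\eta$: if a continuous coefficient is smaller at one point, the algorithm fails on some ellipsoid for all line search tolerances close to $1$. In particular, the best constant valid for all tolerances is $M'$. We also prove, for every tolerance, that no locally bounded function of the current multiplier and of two local estimates of $M'$ can serve as the coefficient, already in $\mathbb R^3$. In contrast, storing one number from past iterations removes the need to know $M'$, provided that every solution has a multiplier.

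**Key words:** *variational inequality problem, monotone mapping, relaxed projection, line search, weak convergence, periodic orbit*

**Mathematics Subject Classification:** *65K15, 47J20, 47J25, 47H05*

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $F:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. Let $C:=\{x\in\mathcal H\mid c(x)\le0\}$, where $c$ is convex and has an $L_1$-Lipschitz gradient $c'$. The problem $VI(C,F)$ asks for $x^*\in C$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

We write $SOL(C,F)$ for its set of solutions.

To avoid projecting onto $C$, Fukushima [10] projected onto a half-space obtained by linearizing $c$. Extragradient versions of this idea were studied in [9, 13, 12, 8]. Zhang, Yang and Zhang [22] combined it with inertia and Tseng's correction [18], so that one half-space projection per trial step suffices. As in He and Wu [13], they assume that a constant $M'$ is known with

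$$\|F(x)\|\le M'\|c'(x)\|,\quad\forall x\in\partial C.\tag{1.2}$$

At the current point $\omega$, their algorithm projects $\omega-\lambda F(\omega)$ onto the half-space to obtain $y$. It accepts the step size $\lambda$ when

$$\lambda^2\|F(\omega)-F(y)\|^2+\lambda KL_1\|\omega-y\|^2\le\mu^2\|\omega-y\|^2,\tag{1.3}$$

where $\mu\in(0,1)$ and $K=2M'$. They leave open how to weaken or remove (1.2).

Other methods treat the multiplier differently. In convex optimization, Zhang and Lan [23] showed that steps with linearized constraints are governed by the smoothness of the Lagrangian at an optimal multiplier. For variational inequalities, the primal methods of [21, 20] and the adaptive primal-dual method of [6] give estimates for averaged iterates without a known multiplier bound. In [17], half-spaces are replaced by moving balls. Recently, Wu, Luo and Ouyang [19] obtained an $\varepsilon$-solution on a compact domain with $O(1/\varepsilon)$ operator evaluations and $O(1/\sqrt\varepsilon)$ constraint gradients, using a parameter that exceeds the multiplier. These works give sufficient step size rules and orders of complexity. To our knowledge, the exact coefficient needed in (1.3) has not been studied.

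The term containing $K$ is the price of replacing $C$ by a half-space, and there are two natural guesses about it. Linearizing the iteration at a solution suggests that $K=M'/2$ should be enough (see Section 5). Also, each projection produces its own multiplier $\eta$, and one may hope to use $\eta$ or $\|F(\omega)\|/\|c'(\omega)\|$, with a safety factor, in place of $M'$. In this paper, we show that both guesses are false and we find the exact coefficient.

1. If every solution has a multiplier and one of them is at most $M'$, the algorithm converges weakly with
$$K=\frac{M'^2}{M'+\eta}.$$
If no such bound is known, $M'$ can be replaced by any unbounded nondecreasing positive function of the sum of the past squared residuals (Theorem 3.4). This removes (1.2).
2. If a continuous coefficient $K=\kappa(\eta)$ is smaller than $M'^2/(M'+\eta)$ at a single point, the algorithm fails for all $\mu$ close to $1$ on a problem of this class posed over an ellipsoid. If that point is at most $M'$, the problem also satisfies (1.2) (Theorem 4.3).
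3. For every $\mu$, every coefficient that is a locally bounded function of $\eta$, $\|F(\omega)\|/\|c'(\omega)\|$ and $\|F(y)\|/\|c'(y)\|$ fails on a problem in $\mathbb R^3$ that satisfies all assumptions of [22] (Theorem 4.5).

The last two results are the main contribution. In both, failure occurs for every inertial parameter and on an open set of starting points.

Some of our tools are borrowed. Using the cocoercivity of a gradient to lengthen Tseng's step is due to Briceño-Arias and Davis [7]. Step sizes driven by accumulated squared residuals appear in Bach and Levy [2]. Disproving convergence by interpolating a cycle is the approach of Goujaud, Dieuleveut and Taylor [11].

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $[t]_+:=\max\{t,0\}$. The linearization of $c$ at $\omega$ and its half-space are

$$c_\omega(x):=c(\omega)+\langle c'(\omega),x-\omega\rangle,\qquad C(\omega):=\{x\mid c_\omega(x)\le0\}\supseteq C.$$

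Let $C\neq\emptyset$ and $\lambda>0$. The point $y=P_{C(\omega)}(\omega-\lambda F(\omega))$ is characterized by

$$y=\omega-\lambda\big(F(\omega)+\eta c'(\omega)\big),\qquad\eta\ge0,\qquad c_\omega(y)\le0,\qquad\eta\,c_\omega(y)=0.\tag{2.1}$$

We call $(y,\eta)$ the *trial pair* at $(\omega,\lambda)$. Explicitly,

$$\eta=\frac{[c(\omega)-\lambda\langle c'(\omega),F(\omega)\rangle]_+}{\lambda\|c'(\omega)\|^2},$$

with $\eta:=0$ if $c'(\omega)=0$. Thus $\eta$ is a by-product of the projection.

**Definition 2.1.** A number $\eta^*\ge0$ is a *multiplier* of $x^*\in C$ if $F(x^*)+\eta^*c'(x^*)=0$ and $\eta^*c(x^*)=0$.

A point of $C$ that has a multiplier solves (1.1). The following converse is a form of the alternative of He and Xu [14].

**Lemma 2.2.** *If $c$ takes a negative value, every solution has a multiplier. If (1.2) holds, every solution has a multiplier at most $M'$.*

*Proof.* A solution $x^*$ minimizes $\langle F(x^*),\cdot\rangle$ over $C$, so the first claim is the Karush–Kuhn–Tucker theorem. Now assume (1.2). If $F(x^*)=0$, take $\eta^*=0$. Otherwise $x^*\in\partial C$, so $c(x^*)=0$, and (1.2) gives $c'(x^*)\ne0$. Hence $c$ takes a negative value, and the multiplier equals $\|F(x^*)\|/\|c'(x^*)\|\le M'$. □

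**Lemma 2.3** ([5]). *For all $x,\omega\in\mathcal H$,*
$$c(x)\ge c_\omega(x)+\frac1{2L_1}\|c'(x)-c'(\omega)\|^2.$$

**Lemma 2.4.** *Let $\varphi_k,r_k,\delta_k\ge0$ and $0\le\alpha_k\le\alpha<1$ satisfy $\sum_k\delta_k<+\infty$ and*
$$\varphi_{k+1}+r_k\le\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\delta_k,\quad\forall k\ge1.$$
*Then $\{\varphi_k\}$ converges, and*
$$\sum_{k\ge1}r_k\le\varphi_1+\frac{\alpha[\varphi_1-\varphi_0]_++\sum_k\delta_k}{1-\alpha}.$$

*Proof.* Convergence is proved in [1]. Put $\Delta_k:=[\varphi_k-\varphi_{k-1}]_+$. Then $\Delta_{k+1}\le\alpha\Delta_k+\delta_k$, so $\sum\Delta_k\le(\Delta_1+\sum\delta_k)/(1-\alpha)$. Summing the hypothesis gives $\sum r_k\le\varphi_1+\alpha\sum\Delta_k+\sum\delta_k$, and the bound follows. □

**Lemma 2.5** ([15]). *Let $\emptyset\ne S\subseteq\mathcal H$. If $\{\|x_k-x\|\}$ converges for each $x\in S$ and all weak sequential cluster points of $\{x_k\}$ lie in $S$, then $\{x_k\}$ converges weakly to a point of $S$.*

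**Lemma 2.6** ([5, 16]). *The following statements hold for set-valued mappings on $\mathbb R^n$.*

(i) *Every monotone mapping has a maximal monotone extension.*

(ii) *If $A$ is maximal monotone and $B$ is a closed ball whose interior meets $\operatorname{dom}A$, then $A+N_B$ is maximal monotone, where $N_B$ is the normal cone mapping.*

(iii) *If $A$ is maximal monotone and $\delta>0$, then $(\delta I+A)^{-1}$ is everywhere defined, single-valued, monotone and $1/\delta$-Lipschitz.*

## 3 Weak Convergence Algorithm

This section uses the following assumptions.

**Assumption 3.1.** $SOL(C,F)\ne\emptyset$, and every solution has a multiplier.

**Assumption 3.2.** $F$ is monotone and $L$-Lipschitz continuous on $\mathcal H$.

**Assumption 3.3.** $c$ is convex and differentiable, and $c'$ is $L_1$-Lipschitz continuous on $\mathcal H$, with $L_1>0$.

By Lemma 2.2, a solvable problem satisfies Assumption 3.1 under either Slater's condition or (1.2).

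### 3.1 Algorithm and Convergence Analysis

**Algorithm 3.1. Initialization:** Take $x_0,x_1\in\mathcal H$, $\sigma>0$, $\gamma,\mu\in(0,1)$, $\alpha\in[0,1)$ and a nondecreasing function $\rho:[0,+\infty)\to(0,+\infty)$. Set $k=1$.

**Step 1.** Put $\omega_k=x_k+\alpha_k(x_k-x_{k-1})$, where
$$\alpha_k=\min\Big\{\frac1{k^2\|x_k-x_{k-1}\|^2},\ \alpha\Big\}\qquad(1/0:=+\infty).$$

**Step 2.** Put $\rho_k=\rho\big(\sum_{i<k}\|\omega_i-y_i\|^2\big)$. For $\lambda=\sigma,\sigma\gamma,\sigma\gamma^2,\dots$, compute the trial pair $(y,\eta)$ at $(\omega_k,\lambda)$, until (1.3) holds with $\omega=\omega_k$ and
$$K=\frac{\rho_k^2}{\rho_k+\eta}.\tag{3.1}$$
Call the accepted values $\lambda_k,y_k,\eta_k,K_k$. If $y_k=\omega_k$, stop.

**Step 3.** Put $x_{k+1}=y_k+\lambda_k(F(\omega_k)-F(y_k))$, increase $k$ by one and return to **Step 1**.

**Remark 3.2.** With $K=2M'$ in place of (3.1), this is [22, Algorithm 3.1]. Since $K\le\rho_k$, the test holds as soon as $\lambda^2L^2+\lambda\rho_kL_1\le\mu^2$, so the line search is finite. If the algorithm stops, (2.1) shows that $\omega_k$ is a solution. We therefore consider infinite sequences.

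The next lemma is the source of (3.1). It uses Lemma 2.3 twice, once with the weight $\eta^*$ and once with the weight $\eta$.

**Lemma 3.3.** *Suppose that Assumptions 3.2 and 3.3 hold, and let $x^*$ be a solution with multiplier $\eta^*$. Let $(y,\eta)$ be the trial pair at $(\omega,\lambda)$ and put $x^+=y+\lambda(F(\omega)-F(y))$. Then, with $0/0:=0$,*
$$\|x^+-x^*\|^2\le\|\omega-x^*\|^2-\|\omega-y\|^2+\lambda^2\|F(\omega)-F(y)\|^2+\frac{\lambda L_1\eta^{*2}}{\eta^*+\eta}\|\omega-y\|^2.$$

*Proof.* By (2.1), $x^+-\omega=-\lambda(F(y)+\eta c'(\omega))$. Expanding the squares gives
$$\|x^+-x^*\|^2=\|\omega-x^*\|^2-\|\omega-y\|^2+\|x^+-y\|^2+2\lambda\langle F(y)+\eta c'(\omega),x^*-y\rangle.\tag{3.2}$$

Put $g:=c'(\omega)-c'(x^*)$. Lemma 2.3 gives $c_\omega(x^*)\le-\|g\|^2/(2L_1)$ and
$$c_{x^*}(y)=c_{x^*}(\omega)+\langle c'(\omega)-g,y-\omega\rangle\le c_\omega(y)+\langle g,\omega-y\rangle-\frac{\|g\|^2}{2L_1}.$$
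Therefore
$$\begin{aligned}
\langle F(y)+\eta c'(\omega),x^*-y\rangle&\overset{(a)}{\le}\eta^*c_{x^*}(y)+\eta\,c_\omega(x^*)\\
&\overset{(b)}{\le}\eta^*\langle g,\omega-y\rangle-\frac{\eta^*+\eta}{2L_1}\|g\|^2\\
&\overset{(c)}{\le}\frac{L_1\eta^{*2}}{2(\eta^*+\eta)}\|\omega-y\|^2,
\end{aligned}$$
where (a) uses the monotonicity of $F$, Definition 2.1 and $\eta c_\omega(y)=0$, (b) uses the two preceding bounds and $c_\omega(y)\le0$, and (c) is obtained by maximizing over $g$. Substitution into (3.2) proves the lemma. □

**Theorem 3.4.** *Suppose that Assumptions 3.1–3.3 hold, and that $\rho(s)\ge\eta^*$ for some $s\ge0$ and a multiplier $\eta^*$ of some solution $x^*$. Then Algorithm 3.1 satisfies $\sum_k\|\omega_k-y_k\|^2<+\infty$ and $\inf_k\lambda_k>0$, and $\{x_k\}$ converges weakly to a point of $SOL(C,F)$. The condition on $\rho$ holds in each of the following cases:*

(i) *$\rho\equiv M'$ and some solution has a multiplier at most $M'$, for instance under (1.2);*

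(ii) *$\rho$ is unbounded.*

*Proof.* Put $d_k:=\|\omega_k-y_k\|$. Let $x$ be any solution, let $\eta_x$ be a multiplier of $x$, and put $\varphi_k:=\|x_k-x\|^2$. We have
$$\|\omega_k-x\|^2=\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\alpha_k(1+\alpha_k)\|x_k-x_{k-1}\|^2,$$
and the last term is at most $2/k^2$. Lemma 3.3 and (1.3) now give
$$\varphi_{k+1}+(1-\mu^2)d_k^2\le\varphi_k+\alpha_k(\varphi_k-\varphi_{k-1})+\frac2{k^2}+\lambda_kL_1\Big(\frac{\eta_x^2}{\eta_x+\eta_k}-K_k\Big)d_k^2.\tag{3.3}$$

Suppose that $\sum d_k^2=+\infty$. Then $\rho_k\ge\eta^*$ for all large $k$. The function $t\mapsto t^2/(t+\eta_k)$ is nondecreasing, so for $(x,\eta_x)=(x^*,\eta^*)$ the last term of (3.3) is eventually nonpositive. Lemma 2.4, applied to a tail of the sequence, gives $\sum d_k^2<+\infty$, a contradiction.

Hence $\sum d_k^2<+\infty$. It follows that $\{\rho_k\}$ is bounded, and $\inf\lambda_k>0$ by Remark 3.2. For an arbitrary solution $x$, the last term of (3.3) is at most $\sigma L_1\eta_xd_k^2$, which is summable. By Lemma 2.4, $\{\|x_k-x\|\}$ converges. In particular, $\{x_k\}$ is bounded.

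Let $x_{k_j}\rightharpoonup\hat x$. Since $\|\omega_k-x_k\|\le1/k$ and $d_k\to0$, also $\omega_{k_j}\rightharpoonup\hat x$ and $y_{k_j}\rightharpoonup\hat x$. From $c_{\omega_k}(y_k)\le0$ we get $c(\omega_k)\le\|c'(\omega_k)\|d_k\to0$. A continuous convex function is weakly lower semicontinuous, so $\hat x\in C$.

For $z\in C$ we have $\eta_k\langle c'(\omega_k),z-y_k\rangle=\eta_kc_{\omega_k}(z)\le0$. Thus
$$\langle F(z),z-y_k\rangle\ge\langle F(y_k)+\eta_kc'(\omega_k),z-y_k\rangle=\frac1{\lambda_k}\langle\omega_k-x_{k+1},z-y_k\rangle.$$
The right side tends to zero because $\|\omega_k-x_{k+1}\|\le2d_k$. Hence $\langle F(z),z-\hat x\rangle\ge0$ for all $z\in C$. Replacing $z$ by $\hat x+t(z-\hat x)$, dividing by $t$ and letting $t\downarrow0$ shows that $\hat x$ is a solution. Lemma 2.5 finishes the proof. □

### 3.2 Convergence rate of Algorithm 3.1

The longer steps keep the residual rate of [22, Theorem 3.8].

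**Theorem 3.5.** *Under the hypotheses of Theorem 3.4, $\min_{1\le i\le k}\|\omega_i-y_i\|^2=o(1/k)$. If moreover $\rho(0)\ge\eta^*$, then for all $k\ge1$,*
$$\min_{1\le i\le k}\|\omega_i-y_i\|^2\le\frac{(1-\alpha)\|x_1-x^*\|^2+\alpha\big[\|x_1-x^*\|^2-\|x_0-x^*\|^2\big]_++\pi^2/3}{(1-\mu^2)(1-\alpha)k}.$$

*Proof.* The first claim follows from $\frac k2\min_{i\le k}d_i^2\le\sum_{i>k/2}d_i^2\to0$. If $\rho(0)\ge\eta^*$, the last term of (3.3) with $x=x^*$ is nonpositive for every $k$. Apply Lemma 2.4 with $r_k=(1-\mu^2)d_k^2$ and $\delta_k=2/k^2$. □

## 4 Sharpness of the Line Search

In this section, $\mathcal H=\mathbb R^n$ and (3.1) is replaced by a rule without memory,
$$K=\Phi\Big(\eta,\ \frac{\|F(\omega)\|}{\|c'(\omega)\|},\ \frac{\|F(y)\|}{\|c'(y)\|}\Big),\qquad\Phi:[0,+\infty)^3\to[0,+\infty).\tag{4.1}$$
Any convention may be used where a denominator vanishes. Rules $K=\kappa(\eta)$ are a special case. Steps 2 and 3 then define a map $T$ with $x_{k+1}=T(\omega_k)$.

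We say that the algorithm *fails* on a problem if there is a nonempty open set of pairs $(x_0,x_1)$ from which, for every $\alpha\in[0,1)$, it generates an infinite sequence with $\inf_k\|x_{k+1}-x_k\|>0$.

Two changes of scale preserve the multipliers, condition (1.2), the arguments of $\Phi$ and the outcome of (1.3).

- Replacing $(F,c,L_1,\lambda)$ by $(F/\sigma,c/\sigma,L_1/\sigma,\sigma\lambda)$ leaves the iterates unchanged. So it suffices to construct examples for $\sigma=1$.
- The *dilation* by $s>0$ replaces $F$ and $c$ by $sF(\cdot/s)$ and $s^2c(\cdot/s)$. It keeps $L_1$ and replaces $T$ by $sT(\cdot/s)$.

### 4.1 Two lemmas on periodic orbits

We shall prescribe $F$ at finitely many points. For two such points we write
$$[x,x']:=\langle F(x)-F(x'),x-x'\rangle.$$
The first lemma is a variant of the extension theorem for firmly nonexpansive mappings [4].

**Lemma 4.1.** *Let values of $F$ of norm less than $R$ be prescribed at points $z_1,\dots,z_p\in\mathbb R^n$, with $[z_i,z_j]>0$ for $i\ne j$. Then $F$ has a monotone Lipschitz extension to $\mathbb R^n$ that satisfies $\|F\|\le R$ and is constant near each $z_i$.*

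*Proof.* Let $v_i$ be the value at $z_i$. For small $r,\delta>0$ and all $i,j$,
$$\langle v_i-v_j,z-z'\rangle\ge\delta\|v_i-v_j\|^2\quad\text{whenever }\|z-z_i\|\le r,\ \|z'-z_j\|\le r.$$
So the pairs $(v_i,z-\delta v_i)$ with $\|z-z_i\|\le r$ form a monotone graph. Let $A$ be a maximal monotone extension of it, and let $B$ be the closed ball of radius $R$ about $0$. By Lemma 2.6, $F:=(\delta I+A+N_B)^{-1}$ is monotone and Lipschitz on $\mathbb R^n$. Its values lie in $B$, and $F(z)=v_i$ for $\|z-z_i\|\le r$. □

The second lemma shows that inertia cannot destroy a stable cycle.

**Lemma 4.2.** *Let $\{\bar x_k\}$ be periodic with $\bar x_{k+1}\ne\bar x_k$ for all $k$. Suppose that for some $r>0$ and all $k$, the map $T$ is defined on the ball $\|\omega-\bar x_k\|\le r$ and satisfies there*
$$\|T(\omega)-\bar x_{k+1}\|\le\|\omega-\bar x_k\|.$$
*Then the algorithm fails on a dilation of the problem. The dilation depends only on $r$ and $\{\bar x_k\}$.*

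*Proof.* Decrease $r$ so that $\|\bar x_{k+1}-\bar x_k\|\ge3r$ for all $k$, and dilate so that $r=3$. Let $\|x_0-\bar x_0\|<1$ and $\|x_1-\bar x_1\|<1$. We claim that
$$\|x_k-\bar x_k\|\le1+\sum_{1\le i<k}i^{-2}<3.$$
If this holds up to the index $k$, then $\|x_k-x_{k-1}\|\ge3$, so Step 1 gives $\|\omega_k-x_k\|\le k^{-2}$. Hence $\|\omega_k-\bar x_k\|\le1+\sum_{i\le k}i^{-2}<3$, and the same bound holds for $\|T(\omega_k)-\bar x_{k+1}\|$. In particular $T(\omega_k)\ne\omega_k$, so the algorithm does not stop. The claim follows, and $\|x_{k+1}-x_k\|\ge3$ for all $k$. □

### 4.2 The exact coefficient

**Theorem 4.3.** *Let $M',\sigma>0$, and let $\kappa:[0,+\infty)\to[0,+\infty)$ be continuous. Suppose that*
$$\kappa(\theta)<\frac{M'^2}{M'+\theta}\quad\text{for some }\theta\ge0.$$
*Then there are $\mu_0\in(0,1)$ and a finite-dimensional problem satisfying Assumptions 3.1–3.3 such that:*

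(i) *$c$ is a strongly convex quadratic function, and some solution has a multiplier less than $M'$;*

(ii) *the algorithm with $K=\kappa(\eta)$ fails for all $\mu\in[\mu_0,1)$ and $\gamma\in(0,1)$;*

(iii) *if $\theta\le M'$, then (1.2) holds.*

The orbit will travel slowly around a sphere. On a short part of it, the multiplier is $\theta$ and the estimate of Lemma 3.3 is almost attained. On the rest, the multiplier is close to $M'$ and the residuals are small.

*Proof.* Replacing $c$ by $M'c$ and $\kappa(\eta)$ by $\kappa(M'\eta)/M'$, we may assume $M'=1$. We also take $\sigma=1$. By continuity we may assume $\theta>0$, and $\theta<1$ in case (iii). Choose $\beta\in(0,1)$ with $\kappa(\theta)<\beta^2/(\beta+\theta)$, that is,
$$\kappa(\theta)(1+\theta/\beta)^2<\beta+\theta.\tag{4.2}$$

**Step 1. A closed polygon.** Let $q\ge4$ be an integer, $m:=q^5$ and $N:=2qm+1$. Indices are taken modulo $N$, and $|k|$ is the cyclic distance from $k$ to $0$. Let $e_0,\dots,e_{N-1},e$ be an orthonormal basis of $\mathbb R^{N+1}$, and put
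$$X_k:=q^{-3/2}(e_k+\dots+e_{k+m-1}),\qquad u_k:=X_k-X_{k+1}=q^{-3/2}(e_k-e_{k+m}).$$
Then $\|X_k\|=q$, $\|u_k\|^2=2q^{-3}$ and $|\langle u_j,X_k\rangle|\le q^{-3}$. Since $m$ and $N$ are coprime, the only linear relation among the $u_k$, up to a factor, is $\sum u_k=0$. Consequently,
$$\text{every real vector }(v_j)\text{ with }\textstyle\sum_j v_j=0\text{ equals }(\langle u_j,Z\rangle)_j\text{ for some }Z.\tag{4.3}$$

Put $a:=e+q^{-2}X_0$ and $s_k:=\langle a,X_k\rangle=[1-|k|/m]_+$. Then $\sum s_k=m$, and $S:=\sum s_k^2$ lies in $[2m/3,m]$. Define
$$\eta_k:=\begin{cases}\theta,&s_k>0,\\ \beta,&s_k=0,\end{cases}\qquad D_k:=\Big(1+\frac\theta\beta\Big)s_k+\frac1q,\qquad Y_k:=\frac{X_k+X_{k+1}}2-D_ke.$$
The cyclic shift of coordinates is an isometry, so $\|X_{k+1}\|=\|X_k\|$ and $\|X_{j+1}-X_{k+1}\|=\|X_j-X_k\|$. These equalities say that
$$\langle u_k,Y_k\rangle=0,\qquad\langle u_j-u_k,Y_j-Y_k\rangle=0.\tag{4.4}$$

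Let $h(z):=\frac12\langle a,z\rangle^2+\frac12q^{-4}\|z\|^2$. Its gradient has the Lipschitz constant $\Lambda:=1+q^{-2}+q^{-4}$, and its linearization at $X_j$ is
$$h_j(z)=s_j\langle a,z\rangle-\tfrac12s_j^2+q^{-4}\big(\langle X_j,z\rangle-\tfrac12q^2\big).\tag{4.5}$$
Finally, put
$$E_{jk}:=\eta_j\big(h_j(Y_k)-h_k(Y_k)\big),\qquad G_k:=\eta_kh_k(0)-\beta h_k(Y_k),\qquad r_k:=\tfrac12\Lambda\kappa(\eta_k)\|X_k-Y_k\|^2.$$

**Step 2. Choice of $q$.** In this step, implied constants depend only on $\theta,\beta,\kappa$. Let $\bar Y$ and $\bar\eta$ be the means of the $Y_k$ and of the $\eta_k$. Then
$$\langle a,Y_k\rangle=-\frac\theta\beta s_k+O(1/q),\qquad\langle a,\bar Y\rangle=O(1/q),\qquad\bar\eta=\beta+O(1/q).$$
For $z\in\{0,\bar Y,Y_k\}$, the last term of (4.5) is $O(q^{-2})$, and $Nq^{-2}=O(m/q)$. Hence
$$\sum_kh_k(Y_k)=-\Big(\frac\theta\beta+\frac12\Big)S+O(m/q),\qquad\sum_j\eta_jh_j(z)=-\frac\theta2S+O(m/q)\quad(z=0,\ \bar Y).$$
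Since $\frac1N\sum_{j,k}E_{jk}=\sum_j\eta_jh_j(\bar Y)-\bar\eta\sum_kh_k(Y_k)$, both $\frac1N\sum_{j,k}E_{jk}$ and $\sum_kG_k$ equal
$$\tfrac12(\beta+\theta)S+O(m/q).$$
Also $\|X_k-Y_k\|^2=D_k^2+\frac12q^{-3}$, so
$$\sum_kr_k=\tfrac12\kappa(\theta)(1+\theta/\beta)^2S+O(m/q).$$
By (4.2), we can fix a large $q$ and numbers $b_k>r_k$ such that
$$\nu:=\frac1{N-1}\Big(\frac1N\sum_{j,k}E_{jk}-\sum_kb_k\Big)>0,\qquad\nu':=\frac1N\sum_k(G_k-b_k)>0.$$

**Step 3. First order corrections.** With $\delta_{jk}$ the Kronecker symbol, put
$$V_{jk}:=E_{jk}-b_k-\nu(1-\delta_{jk}),\qquad g_k:=\frac1N\sum_jV_{jk},\qquad W_{jk}:=V_{jk}+g_j-g_k.$$
The definition of $\nu$ gives $\sum_kg_k=0$, and therefore $\sum_jW_{jk}=0$ for every $k$. Since $E_{kk}=0$,
$$W_{kk}=-b_k,\qquad W_{jj}+W_{kk}-W_{jk}-W_{kj}+E_{jk}+E_{kj}=2\nu\quad(j\ne k).\tag{4.6}$$
By (4.3), there are vectors $Z_k$ and $Z$ such that, for all $j,k$,
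$$\langle u_j,Z_k\rangle=W_{jk},\qquad\langle u_k,Z\rangle=b_k-G_k+\nu'.\tag{4.7}$$

**Step 4. The problem.** All the preceding data are now fixed, and $\varepsilon>0$ is a small parameter. On $\mathbb R^{N+1}\times\mathbb R$, define
$$c(z,t):=\varepsilon h(z)+\tfrac12\varepsilon q^{-4}t^2-t/\varepsilon,\qquad L_1=\varepsilon\Lambda.$$
Put
$$\bar x_k:=(X_k+\varepsilon Z,\ 0),\qquad\bar y_k:=(Y_k+\varepsilon Z+\varepsilon Z_k,\ t_k),$$
where $t_k$ is determined by $c_{\bar x_k}(\bar y_k)=0$. Then $t_k=\varepsilon^2h_k(Y_k)+O(\varepsilon^3)$, and
$$\eta_jc_{\bar x_j}(\bar y_k)=\varepsilon E_{jk}+O(\varepsilon^2),\qquad\eta_kc_{\bar x_k}(0)-\beta t_k/\varepsilon=\varepsilon G_k+O(\varepsilon^2).\tag{4.8}$$
Prescribe
$$F(\bar x_k):=\bar x_k-\bar y_k-\eta_kc'(\bar x_k),\qquad F(\bar y_k):=\bar x_k-\bar x_{k+1}-\eta_kc'(\bar x_k),\qquad F(0):=-\beta c'(0).$$

We check the hypothesis of Lemma 4.1. By (4.4) and (4.6)–(4.8), for $j\ne k$,
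$$[\bar y_j,\bar y_k]=\varepsilon\langle u_j-u_k,Z_j-Z_k\rangle+\eta_jc_{\bar x_j}(\bar y_k)+\eta_kc_{\bar x_k}(\bar y_j)=2\nu\varepsilon+O(\varepsilon^2),$$
and for every $k$,
$$[\bar y_k,0]=\varepsilon\langle u_k,Z+Z_k\rangle+\eta_kc_{\bar x_k}(0)-\beta t_k/\varepsilon=\nu'\varepsilon+O(\varepsilon^2).$$

For the remaining pairs, the last coordinates of the points are $O(\varepsilon^2)$ and those of the values are $O(1/\varepsilon)$. So the last coordinates contribute $O(\varepsilon)$. The first components of $F(\bar x_k)$ and $F(\bar y_k)$ tend to $X_k-Y_k=\frac12u_k+D_ke$ and to $u_k$, respectively. Using (4.4), we obtain as $\varepsilon\to0$
$$[\bar x_j,\bar x_k]\to\tfrac14\|u_j-u_k\|^2>0\quad(j\ne k),\qquad[\bar x_k,0]\to\tfrac14\|u_k\|^2>0,$$
and, for all $j,k$,
$$[\bar x_j,\bar y_k]\to D_jD_k+\Big\langle\frac{u_j}2-u_k,\ X_j-\frac{X_k+X_{k+1}}2\Big\rangle\ge q^{-2}-3q^{-3}>0.$$

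Thus, for small $\varepsilon$, Lemma 4.1 gives a monotone Lipschitz mapping $F$ that is constant near each prescribed point. The origin is a solution with multiplier $\beta$, and $c$ takes negative values. This proves (i) and Assumptions 3.1–3.3.

If $\theta<1$, the prescribed values have norm at most $\max\{\theta,\beta\}/\varepsilon+O(1)<1/\varepsilon$. So we may arrange that $\|F\|\le1/\varepsilon$. The Hessian $H$ of $c$ satisfies $H\succeq\varepsilon q^{-4}I$, and the last coordinate vector is an eigenvector for $\varepsilon q^{-4}$. Hence, for $x=(z,t)$,
$$\|c'(x)\|^2=\|Hx\|^2-2q^{-4}t+\varepsilon^{-2}\ge2\varepsilon q^{-4}c(x)+\varepsilon^{-2}.$$
Therefore $\|c'\|\ge1/\varepsilon$ on $\partial C$, which proves (iii).

**Step 5. The orbit.** By (2.1), the trial pair at $(\bar x_k,1)$ is $(\bar y_k,\eta_k)$. Moreover, $F(\bar x_k)-F(\bar y_k)=\bar x_{k+1}-\bar y_k$. Thus
$$\|\bar x_k-\bar y_k\|^2-\|F(\bar x_k)-F(\bar y_k)\|^2=\langle\bar x_k-\bar x_{k+1},\ \bar x_k+\bar x_{k+1}-2\bar y_k\rangle=-2\varepsilon W_{kk}=2\varepsilon b_k,$$
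whereas
$$\kappa(\eta_k)L_1\|\bar x_k-\bar y_k\|^2=2\varepsilon r_k+O(\varepsilon^2).$$
Since $b_k>r_k$, the inequality (1.3) is strict at $\omega=\bar x_k$, $\lambda=\mu=1$, when $\varepsilon$ is small. By continuity, for each such $\varepsilon$ there are $\mu_0<1$ and neighborhoods of the $\bar x_k$ on which $\lambda=1$ is accepted for all $\mu\ge\mu_0$.

On the neighborhood of $\bar x_k$, we have $T(\omega)=y(\omega)+\bar x_{k+1}-\bar y_k$, where
$$y(\omega)=\omega-F(\bar x_k)-\eta(\omega)c'(\omega),\qquad c_\omega(y(\omega))=0.$$
Here $\eta(\omega)$ is smooth because $\eta_k>0$. In particular, $T(\bar x_k)=\bar x_{k+1}$.

Put $p:=c'(\bar x_k)$ and differentiate both relations at $\bar x_k$ in a direction $v$. The first shows that $T'(\bar x_k)v-(I-\eta_kH)v$ is parallel to $p$. The second gives
$$\langle p,T'(\bar x_k)v\rangle=\langle Hv,\bar x_k-\bar y_k\rangle.$$
Since $\|p\|\ge1/\varepsilon$ and $\|H\|=\varepsilon\Lambda$, for small $\varepsilon$ we get
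$$\|T'(\bar x_k)\|\le\|I-\eta_kH\|+O(\varepsilon^2)=1-\eta_k\varepsilon q^{-4}+O(\varepsilon^2)<1.$$
Fix such an $\varepsilon$. Lemma 4.2 gives (ii), and its dilation preserves (i) and (iii). □

**Corollary 4.4.** *Fix $M',\sigma>0$, $\gamma\in(0,1)$ and $\alpha\in[0,1)$, and let $\kappa:[0,+\infty)\to[0,+\infty)$ be bounded and continuous. The following statements are equivalent.*

(i) *For every $\mu\in(0,1)$, all starting points, and every problem that satisfies Assumptions 3.1–3.3 and has a solution with multiplier at most $M'$, the algorithm with $K=\kappa(\eta)$ stops at a solution or converges weakly to one.*

(ii) *$\kappa(\eta)\ge M'^2/(M'+\eta)$ for all $\eta\ge0$.*

*If the problems in (i) are also required to satisfy (1.2), a constant coefficient $K\geq 0$ has property (i) if and only if $K\ge M'$.*

*Proof.* Under (ii), the last term of (3.3) is nonpositive for a solution with multiplier at most $M'$. The boundedness of $\kappa$ keeps the step sizes away from zero. So the proof of Theorem 3.4 applies. The converse is Theorem 4.3. For the last statement, use Lemma 2.2 when $K\ge M'$, and Theorem 4.3(iii) with $\theta=0$ when $K<M'$. □

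### 4.3 Local estimates of the multiplier

Theorem 4.3 needs $\mu$ close to $1$ and a large dimension. When the rule has no access to a multiplier bound, neither restriction is needed.

**Theorem 4.5.** *Let $\Phi:[0,+\infty)^3\to[0,+\infty)$ be bounded on bounded sets, and let $\sigma>0$ and $\gamma,\mu\in(0,1)$. There is a problem in $\mathbb R^3$, satisfying Assumptions 3.1–3.3 and (1.2) for some $M'$, on which the algorithm with the coefficient (4.1) fails.*

In the example, the multiplier is large only where the boundary is flat. The orbit meets the curved part of $c$ at a single step, at which all three arguments of $\Phi$ are small.

*Proof.* Take $\sigma=1$ and identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, where $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. Let $\bar\Phi(A)$ be the supremum of $\Phi$ on $[0,A+4]^3$. All implied constants in this proof are absolute.

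**Step 1. The constraint.** Let $\tau$ be a power of $\gamma$ that is sufficiently small in terms of $\mu$. Write
$$(1+i\tau-\tau^2)^{-1}=\varrho e^{-i\phi},\qquad\varrho=1+O(\tau^2),\quad\phi=\tau+O(\tau^3).$$
Consider the arc $\Gamma:=\{\varrho e^{i\psi}\mid\pi/4\le\psi\le2\pi-\phi\}$, and put $a:=e^{i\pi/12}$. For small $\tau$,
$$\max_{z\in\Gamma}\langle a,z\rangle=\varrho\cos(\pi/12+\phi)<\cos(\pi/12).$$
Choose $b$ strictly between these two numbers, and put $\delta:=\cos(\pi/12)-b>0$. Then choose, in this order,
$$A_1:=\frac{17}{\tau^2},\qquad L_1>0\ \text{ with }\ L_1\bar\Phi(A_1)\le\frac{\mu^2}2,\qquad0<s<\min\Big\{\tau^2,\frac{L_1\delta^2}2\Big\},\qquad A_2:=\frac{17}s.$$
Note that $A_2>A_1$. Define
$$c(z,t):=\frac{L_1}2[\langle a,z\rangle-b]_+^2-t.$$
This function satisfies Assumption 3.3, and $\|c'\|\ge1$ everywhere.

**Step 2. The points and the values.** Let $\varepsilon<\tau$ be a small power of $\gamma$ with
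$$4\varepsilon^2+\varepsilon L_1\bar\Phi(A_2)<\mu^2,\tag{4.9}$$
and put $N:=\lfloor(7\pi/4-\phi)/\varepsilon\rfloor+2$. For $\nu\in(0,\varepsilon)$, put
$$\zeta:=\nu-i,\qquad Q_\lambda:=1-\lambda\zeta+\lambda^2\zeta^2,\qquad z_k:=Q_\tau^{-1}Q_\varepsilon^{-(N-1-k)}\quad(1\le k\le N-1).$$
Since $Q_\varepsilon=e^{i\varepsilon}(1+O(\varepsilon^2))$, every $z_k$ is within $O(\varepsilon)$ of $\Gamma$. So, for small $\varepsilon$,
$$\langle a,z_k\rangle<b,\qquad z_1=e^{i\pi/4}+O(\tau),\qquad z_{N-1}=1+O(\tau).$$

Put $\lambda_k:=\varepsilon$ for $1\le k\le N-2$, and $\lambda_{N-1}:=\tau$. The *plane points* are the origin and, for $1\le k\le N-1$, the points
$$\bar x_k:=(z_k,0),\qquad y_k(\lambda):=((1-\lambda\zeta)z_k,\ 0)\quad(\lambda=1,\gamma,\dots,\lambda_k).$$
Write $\bar y_k:=y_k(\lambda_k)$. Comparing degrees shows that the first components of the plane points are distinct rational functions of $\zeta$. Hence we can choose $\nu$ so that the plane points are distinct.

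At a plane point $(z,0)$, prescribe $F(z,0):=(\zeta z,A)$, where
$$A=\begin{cases}
A_2&\text{at the origin and at }\bar x_k,\bar y_k\text{ for }1\le k\le N-2,\\
A_1&\text{at }\bar x_{N-1},\\
A_1+\tau&\text{at }\bar y_{N-1},\\
A_2+2&\text{at }y_k(\lambda)\text{ for }\lambda>\lambda_k.
\end{cases}$$
With $v:=z_1-1$, add two points below the plane:
$$\bar x_0:=(1,-\tau^2),\qquad\bar y_0:=(1+(1+\tau)v,\ -s).$$
Their values are
$$F(\bar x_0):=\bar x_0-\bar y_0=(-(1+\tau)v,\ s-\tau^2),\qquad F(\bar y_0):=\bar x_0-\bar x_1=(-v,-\tau^2).$$

**Step 3. Monotonicity.** The first components of all points and values have modulus less than $2$. So they contribute at least $-16$ to any bracket $[x,x']$. There are five kinds of pairs.

- For two plane points, the bracket is $\nu|z-z'|^2>0$.
- For $\bar x_0$ and a plane point, the last coordinates contribute at least $A_1\tau^2=17$.
- For $\bar y_0$ and a plane point other than $\bar x_{N-1}$ and $\bar y_{N-1}$, they contribute at least $A_2s=17$.
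- For $\bar y_0$ and either $\bar x_{N-1}$ or $\bar y_{N-1}$, they contribute a positive amount, and the first components contribute
$$\langle i-v,v\rangle+O(\tau)=\tfrac32\sqrt2-2+O(\tau)>0.$$
- Finally, $[\bar x_0,\bar y_0]=\tau(1+\tau)|v|^2-s(\tau^2-s)>0$.

Lemma 4.1 gives a bounded monotone Lipschitz mapping $F$ that is constant near each of these points. The origin is a solution with multiplier $A_2$. Condition (1.2) holds because $F$ is bounded and $\|c'\|\ge1$. Assumption 3.1 follows from Lemma 2.2.

**Step 4. The orbit.** Let $1\le k\le N-1$, and let $\omega$ be close to $\bar x_k$. Then $C(\omega)=\{t\ge0\}$. For $\lambda=1,\gamma,\dots,\lambda_k$, the trial point $y$ is close to $y_k(\lambda)$, and $\eta$ is close to the last coordinate of $F(\bar x_k)$.

If $\lambda>\lambda_k$, then $\|F(\omega)-F(y)\|\ge2$ and $\|\omega-y\|<2\lambda$. So $\lambda$ is rejected.

If $\lambda=\lambda_k$ and $k\le N-2$, then $\lambda\|F(\omega)-F(y)\|<2\varepsilon\|\omega-y\|$ and $K\le\bar\Phi(A_2)$. So $\lambda$ is accepted by (4.9).

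If $\lambda=\lambda_k$ and $k=N-1$, then $\lambda\|F(\omega)-F(y)\|=O(\tau)\|\omega-y\|$ and $K\le\bar\Phi(A_1)$. So $\lambda$ is accepted by the choice of $\tau$ and $L_1$.

Thus, near $\bar x_k$, the map $T$ is a composition of translations and the projection onto $\{t\ge0\}$. It is therefore nonexpansive there. A direct computation gives
$$T(\bar x_k)=(Q_\varepsilon z_k,0)=\bar x_{k+1}\quad(1\le k\le N-2),\qquad T(\bar x_{N-1})=(Q_\tau z_{N-1},-\tau^2)=\bar x_0.$$

It remains to consider $\omega$ close to $\bar x_0$. Since $\langle a,v\rangle<-\delta$,
$$c_{\bar x_0}(\bar y_0)=\tfrac12L_1\delta^2+L_1\delta(1+\tau)\langle a,v\rangle+s<s-\tfrac12L_1\delta^2<0.$$
So the trial pair for $\lambda=1$ is $(\omega-F(\bar x_0),0)$. Here $F(\omega)-F(y)=(-\tau v,s)$ has norm $O(\tau)\|\omega-y\|$, and $K\le\bar\Phi(A_1)$. Hence $\lambda=1$ is accepted, and $T(\omega)=\omega-\bar x_0+\bar x_1$. Lemma 4.2 now applies to the cycle $\bar x_0,\dots,\bar x_{N-1}$. □

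## 5 An Example

We compare the two line searches on a problem whose local behavior can be computed exactly.

**Example 5.1.** Let $0<\varepsilon\le1$. For $x=(\xi_1,\xi_2,\xi_3)\in\mathbb R^3$, put
$$F(x):=(0,0,1),\qquad c(x):=\tfrac12(\xi_1^2+\varepsilon\xi_2^2+\varepsilon\xi_3^2)-\xi_3.$$
The unique solution is the origin, its multiplier is $1$, and $L_1=1$. Since $\|c'(x)\|^2\ge2\varepsilon c(x)+1$, condition (1.2) holds with $M'=1$.

Let $y\ne\omega$. The test of [22] accepts $\lambda$ exactly when $\lambda\le\mu^2/2$. Algorithm 3.1 with $\rho\equiv1$ accepts it exactly when $\lambda\le\mu^2(1+\eta)$. For fixed $\lambda$, we have $\eta\to1$ as $\omega\to0$. So every $\sigma<2\mu^2$ is eventually accepted without backtracking.

For a fixed step $\lambda$, differentiating as in Step 5 of the proof of Theorem 4.3 gives
$$T'(0)=\operatorname{diag}(1-\lambda,\ 1-\varepsilon\lambda,\ 0);$$
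compare the local analysis in [3]. The solution is thus an unstable fixed point of $T$ when $\lambda>2$. This threshold corresponds to $K=M'/2$, and Algorithm 3.1 approaches it as $\mu\to1$.

For instance, take $\alpha=0$, $\varepsilon=10^{-3}$, $\mu=0.99$, $\sigma=1.96$ and $\gamma=1/2$. The formulas above give the following values.

| Coefficient $K$ | Eventual step | Spectral radius of $T'(0)$ | Asymptotic iterations per digit |
|---|---|---|---|
| $2M'$, as in [22] | 0.49 | 0.99951 | about 4700 |
| $M'^2/(M'+\eta)$ | 1.96 | 0.99804 | about 1170 |

## 6 Conclusion

We have determined the curvature term that the relaxation inertial projection algorithm needs. Given a multiplier bound $M'$, the smallest continuous function of the projection multiplier that guarantees convergence for all $\mu\in(0,1)$ is $M'^2/(M'+\eta)$. It equals $M'$ when the half-space is inactive, and it falls to the linear stability value $M'/2$ when $\eta=M'$. No locally bounded rule of the form (4.1) can replace knowledge of $M'$. A rule that remembers the sum of the past squared residuals can, provided that every solution has a multiplier.

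Two questions remain open. We have not found the best coefficient for a fixed $\mu<1$. Also, our cycles use the fact that (1.3) tests $F$ only between $\omega$ and $y$, so they do not determine the largest admissible constant step in terms of the global Lipschitz constant of $F$.
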